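# Perpetual Drift of Full-Batch Adam on Least Squares: Zeroth-Order Discretization Error and Arbitrary Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous approximations describe Adam as a descent flow with small corrections, which turns into the heavy-ball method once the gradients fall below the stability constant. We show that this description can fail at order zero, already for linear least squares without noise. For all decay rates $\beta\in[0,1)$ and $\alpha\in(0,1)$, every constant learning rate $\eta$ and every stability constant $\varepsilon>0$, we construct an open set of overparameterized least-squares problems and initial points on which full-batch Adam escapes to infinity while the loss stays bounded. Any given number of coordinates move forever, arbitrarily close to prescribed velocities of up to $\eta$ per step. Very little instability is needed. At the default decay rates, Adam converges on every least-squares problem of normalized curvature below $38$, and our problems can be taken below $38.003$. The same mechanism produces arbitrary implicit regularizers. For any loss and regularizer with bounded gradients, adding residuals that auxiliary parameters can fit exactly makes Adam receive the gradient of the regularized loss, to any accuracy and at every step. The problems are built for the given hyperparameters, and we do not bound their dimension.

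## 1 Introduction

An overparameterized model has many minimizers, and the optimizer decides which one is used. A standard way to study this implicit bias is to replace the iteration by an ordinary differential equation (ODE), add terms that reduce the discretization error, and interpret those terms as regularizers (Barrett & Dherin, 2021; Cattaneo et al., 2024).

Anonymous (2026) pursues this program to arbitrary order for Adam (Kingma & Ba, 2015). That work reads two regularizers off the third-order term. One applies when all gradient coordinates are large compared with the stability constant. The other applies when all are small, in which case Adam reduces to the heavy-ball method (HB). Training is then pictured as a gradual transition from the first regime to the second.

This picture leaves two questions open. Must the transition finish? If it does not, is the remaining bias still a small correction determined by the local geometry of the loss? Least squares is a natural test. Its Hessian is constant, and nothing built from derivatives of the loss distinguishes one minimizer from another. One therefore expects Adam to stop at a minimizer, or at worst to oscillate around one.

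We answer both questions negatively. Coordinates in the HB regime can sustain an oscillation, and other coordinates can convert it into a constant force. This force drives Adam along the set of minimizers forever, at almost the speed of sign descent on a linear function.

**Contributions**

- For all $\beta\in[0,1)$, $\alpha\in(0,1)$ and $\eta,\varepsilon>0$, full-batch Adam diverges linearly on an open set of least-squares problems. This holds with zero initial moments, with bias correction, and with $\varepsilon$ inside or outside the square root. On these problems, descent flows have a discretization error that does not vanish when the learning rate and the stability scale shrink in proportion.
- Every $C^1$ function with bounded gradient occurs as an implicit regularizer of Adam, with coefficient close to one, in a suitable overparameterization of any $C^1$ loss with bounded gradient.
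- We give an explicit curvature bound that suffices for the drift. At the default decay rates it is optimal up to a factor of $1.0001$.

**Organization.** Section 2 explains the mechanism and states the theorem behind our results. Section 3 derives the consequences for least squares, discretization error and implicit bias. Section 4 discusses limitations. Appendix A contains all proofs.

### 1.1 Related Works

**Continuous Approximations and Implicit Bias.** Ma et al. (2022) and Cattaneo et al. (2024) give first- and second-order approximations of Adam. Lyu et al. (2025) and Cattaneo & Shigida (2025) reach every order for HB. These are small-step results, and ours do not contradict them. Central flows (Cohen et al., 2025) and rod flows (Regis & Chewi, 2026) model the oscillatory regime. Zhang et al. (2026) study Adam's slow motion near a manifold of minimizers. Gronich & Vardi (2026) show that its margin bias depends on the learning rate schedule. Our drift needs no noise, no schedule and no variation of the Hessian.

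**Boundedness and Divergence of Adam.** Reddi et al. (2018) observed that a periodic gradient sequence can move Adam against the mean gradient; see also Heilman & Mohanty (2026). Our Lemma 6 uses this effect. In those works a changing loss supplies the sequence. Here Adam must generate it, stably, from one fixed convex quadratic. Toint (2023) gives a deterministic example of divergence on a nonconvex function.

For quadratics, earlier results point toward bounded motion. Bock & Weiß (2022) find two-cycles, and Fong & Yang (2026) analyze the feedback at the edge of stability. Dereich et al. (2025) prove that Adam is bounded on diagonal quadratics at every learning rate when $\beta^2<\alpha$. Loh et al. (2026) prove boundedness of RMSProp on positive definite quadratics, and find invariant circles and tori numerically. Theorem 2 shows that boundedness fails for general positive semidefinite quadratics. Our tools, averaging and phase locking, are classical (Arnold, 1983).

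**Notations and Conventions.** We write $\theta^i$ for a component of $\boldsymbol\theta$, and $\mathbf g_k=\nabla L(\boldsymbol\theta_k)$. The first and second moments have decay rates $\beta\in[0,1)$ and $\alpha\in(0,1)$, and $\psi=(1+\beta)/(1-\beta)$. Both placements of $\varepsilon>0$ are handled through a stability scale $\sigma$, a denominator $D_\sigma$ and an exponent $\nu$:

$$
\begin{aligned}
&\text{inside:}&&\sigma=\sqrt\varepsilon,&&D_\sigma(v)=\sqrt{v+\sigma^2},&&\nu=\tfrac12;\\
&\text{outside:}&&\sigma=\varepsilon,&&D_\sigma(v)=\sqrt v+\sigma,&&\nu=1.
\end{aligned}
$$

The variant and $\alpha,\beta,\eta,\sigma$ are arbitrary and fixed unless stated otherwise.

## 2 A Framework for Sustaining a Constant Force with Adam

For a scalar sequence $g=(g_k)_{k\ge0}$, let $m_0=v_0=0$ and

$$
m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad v_{k+1}=\alpha v_k+(1-\alpha)g_k^2,\qquad U_\sigma[g]_k=\frac{\hat m_{k+1}}{D_\sigma(\hat v_{k+1})},
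$$

where $\hat m_k=m_k/(1-\beta^k)$ and $\hat v_k=v_k/(1-\alpha^k)$. Adam applies this operator to each coordinate:

$$
\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta\,U_\sigma[\mathbf g]_k. \tag{1}
$$

The *normalized curvature* of a data matrix $\mathbf X$ is $\kappa(\mathbf X)=\eta\lambda_{\max}(\mathbf X^\top\mathbf X)/\sigma$. Two values of it matter:

$$
\kappa_0=2\psi,\qquad \kappa_1=2\psi\left(1+\frac{(1-\alpha)(1-\beta)}{2(\alpha+\beta)}\right)^{1+\nu}. \tag{2}
$$

The first is the known threshold for linear stability of a minimizer (Bock & Weiß, 2022). For $\beta=0.9$ and $\alpha=0.999$, we have $\kappa_0=38$ and $\kappa_1<38.003$ in both variants.

**Intuition** We arrange the samples in layers of very different scales, so that each layer acts on later ones and feels almost no reaction. The construction has four parts.

1. Stable layers emit decaying signals. These cancel the start-up effects of zero moments and bias correction.
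2. A layer just above $\kappa_0$ emits the signal $(-1)^k$.
3. A layer near $\kappa_1$, driven by this signal, develops a slow modulation and locks it to an even period. The locking breaks the symmetry between $g$ and $-g$.
4. Adam's mean response to such a signal can be nonzero although the signal has mean zero. A final layer balances this response by holding its residual away from zero.

The last residual acts as a constant force on any parameter weakly coupled to it. The next theorem says that the force persists while that parameter moves. The motion enters through the load $s_k$.

**Theorem 1** (Sustained Force)**.** *Let $\bar\kappa>\kappa_1$, $\delta\in(0,1)$ and $B>0$. There exist a matrix $\mathbf X\in\mathbb R^{n\times N}$ of full row rank with $\kappa(\mathbf X)<\bar\kappa$, vectors $\mathbf b,\bar{\mathbf R}\in\mathbb R^n$ with $\|\mathbf b\|\le\delta$, and constants $\tau,C>0$ with the following property. Let $K\ge0$, and suppose that $\|\mathbf R_0-\bar{\mathbf R}\|\le\tau$ and that, for all $k<K$,*

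$$
\|\mathbf G_k-\mathbf X^\top\mathbf R_k\|\le\tau,\qquad |s_k|\le B,\qquad \big\|\mathbf R_{k+1}-\mathbf R_k+\eta\mathbf XU_\sigma[\mathbf G]_k-s_k\mathbf b\big\|\le\tau. \tag{3}
$$

*Then $\|\mathbf R_K\|\le C$ and $|\mathbf b\cdot\mathbf R_K-1|\le\delta$.*

With zero errors and zero load, Eq. (3) is the recursion for the residual $\mathbf R=\mathbf X\boldsymbol\xi$ when Adam minimizes $\frac12\|\mathbf X\boldsymbol\xi\|^2$.

## 3 Drift of Adam and Implicit Bias

**Theorem 2** (Perpetual Drift on Least Squares)**.** *Let $\bar\kappa>\kappa_1$, $\delta\in(0,1)$, $d_0\ge1$ and $\mathbf u\in[-1,1]^{d_0}$. For some $n$ and $d$ there is a nonempty open set of triples $(\mathbf A,\mathbf y,\boldsymbol\theta_0)\in\mathbb R^{n\times d}\times\mathbb R^n\times\mathbb R^d$, including one with $\mathbf y=0$, for which the following holds. The matrix $\mathbf A$ has full row rank and $\kappa(\mathbf A)<\bar\kappa$. Adam on $L=\frac12\|\mathbf A\boldsymbol\theta-\mathbf y\|^2$ satisfies $\sup_kL(\boldsymbol\theta_k)<\infty$ and*

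$$
|\theta^i_{k+1}-\theta^i_k-\eta u^i|\le\delta\eta\qquad\text{for all }k\ge0\text{ and }i\le d_0. \tag{4}
$$

*Moreover, there is $\tau'>0$ such that these conclusions persist when arbitrary errors of norm at most $\tau'$ are added to the gradients.*

Taking $u^1=1$ gives $\theta^1_k\ge\theta^1_0+(1-\delta)\eta k$. The iterates stay within bounded distance of the interpolating solutions, while the prediction on the test input $\mathbf e_1$ diverges. Gradient descent and HB cannot do this, since their updates lie in the row space of $\mathbf A$.

The tolerance to errors means that the drift can also overcome a restoring force. If $\tau'\sqrt{1+\|\boldsymbol\theta\|^2}$ is added to this loss, Adam sends the resulting coercive convex loss to infinity. If $\frac\lambda2\|\boldsymbol\theta\|^2$ is added instead, then $\sup_k\|\boldsymbol\theta_k\|>\tau'/\lambda$ for every $\lambda>0$.

### 3.1 Discretization Errors of Descent Flows

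Implicit regularization models Adam by a preconditioned gradient flow of a modified loss $\tilde L$. Such a flow has only a finite amount of loss to spend, so it cannot reproduce the drift.

**Corollary 2.1** (Zeroth-Order Discretization Error)**.** *Take a triple from Theorem 2 with $u^1=1$ and $\mathbf y=0$. For $h\in(0,1]$, run Adam on this fixed loss from $h\boldsymbol\theta_0$, with learning rate $h\eta$ and stability scale $h\sigma$. Let $\boldsymbol\theta(t)$ solve $\dot{\boldsymbol\theta}=-\mathbf P(t)\nabla\tilde L(\boldsymbol\theta)$ from the same point, where $\tilde L$ is $C^1$ and*

$$
0\preceq\mathbf P(t)\preceq(C/h)\mathbf I,\qquad \tilde L(h\boldsymbol\theta_0)-\inf\tilde L\le Ch^2 .
$$

*Here $\mathbf P$ and $\tilde L$ may depend on $h$, but $C$ does not. Then, with $t_k=kh\eta$,*

$$
\|\boldsymbol\theta(t_k)-\boldsymbol\theta_k\|\ge(1-\delta)t_k-C\sqrt{h\,t_k}.
$$

At a fixed learning rate the error grows linearly in time. At a fixed time it stays bounded away from zero as $h\to0$. The hypotheses cover Adam's first-order flow $\dot{\boldsymbol\theta}=-\mathbf g/D_{h\sigma}(\mathbf g^2)$. They also allow adding to $L$ fixed nonnegative multiples of the HB regularizers $\|\mathbf g\|^2$ and $\mathbf g\cdot\nabla\mathbf g\cdot\mathbf g$.

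### 3.2 Implicit Bias of Adam

Coupling the force to a nonlinear function of the parameters turns that function into a regularizer.

**Theorem 3** (Arbitrary Implicit Regularizers)**.** *Let $\bar\kappa>\kappa_1$, $\delta\in(0,1)$ and $B_0>0$. There exist $\mathbf X$ of full row rank with $\kappa(\mathbf X)<\bar\kappa$, a vector $\mathbf b$ with $\|\mathbf b\|\le\delta$, and a point $\boldsymbol\xi_0$ with the following property. Let $L_0$ and $\Omega$ be $C^1$ functions of $\mathbf w$, in any dimension, whose gradients have norm at most $B_0$, and let $\Omega(\mathbf w_0)=0$. Run Adam from $(\mathbf w_0,\boldsymbol\xi_0)$ on*

$$
L(\mathbf w,\boldsymbol\xi)=L_0(\mathbf w)+\tfrac12\|\mathbf X\boldsymbol\xi+\Omega(\mathbf w)\mathbf b\|^2 .
$$

*Then, for every $k\ge0$,*

$$
\nabla_{\mathbf w}L(\mathbf w_k,\boldsymbol\xi_k)=\nabla L_0(\mathbf w_k)+\lambda_k\nabla\Omega(\mathbf w_k),\qquad|\lambda_k-1|\le\delta. \tag{5}
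$$

Since $\mathbf X$ has full row rank, $\min_{\boldsymbol\xi}L=L_0$, and the stationary points of $L$ project exactly onto those of $L_0$. The optimization problem therefore places no penalty on $\Omega$. Adam applies one nevertheless, and its coefficient does not decay. One may even take $\Omega=-2L_0+\text{const}$, so that $\mathbf w$ receives ascent directions for $L_0$ forever.

**Regime Transition of Adam** To show that $\kappa_1$ cannot be lowered by much, we include a short complementary result.

**Proposition 4** (Convergence Below the Threshold)**.** *If $\beta^2<\alpha$ and $\kappa(\mathbf A)<\kappa_0$, then Adam on $\frac12\|\mathbf A\boldsymbol\theta-\mathbf y\|^2$ converges geometrically to a minimizer from every $\boldsymbol\theta_0$.*

Table 1: Adam with $\beta=0.9$ and $\alpha=0.999$ on least-squares problems with $\kappa(\mathbf A)<\bar\kappa$.

| Curvature bound | Transition to HB | Parameters |
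|---|---|---|
| $\bar\kappa\le38$ | always finishes | always converge |
| $\bar\kappa\ge38.003$ | fails on an open set | diverge linearly on that set |

## 4 Discussion

Boundedness of Adam on least squares can be lost almost immediately after linear stability is lost. Beyond that point, its implicit bias need not be small and need not reflect sharpness. A general theory of that bias therefore needs assumptions that exclude the mechanism constructed here.

Our results concern the worst case. We give no bound on the dimension or on the size of the open set, and we do not claim that the drift is typical in practice. The construction uses $\varepsilon>0$ and a constant learning rate. Corollary 2.1 concerns descent flows, and says nothing about modified equations that are not of that form. Whether the drift can occur for $\kappa_0\le\kappa\le\kappa_1$ remains open.

# Appendix

## A Proof of Theorems and Corollaries

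### A.1 Preliminaries

The quantity $\hat m$ is a weighted average of past inputs, and $\sqrt{\hat v}$ is a weighted Euclidean norm of them. The denominator $D_\sigma$ is at least $\sigma$ and is 1-Lipschitz in $\sqrt v$. This gives two facts.

**(U1)** $U_{c\sigma}[cg]=U_\sigma[g]$ for $c>0$. A constant input $a$ gives the constant output $a/D_\sigma(a^2)$.

**(U2)** If $|g_j|,|g'_j|\le C$ for $j\le k$, then $|U_\sigma[g]_k|\le C/\sigma$ and

$$
|U_\sigma[g]_k-U_\sigma[g']_k|\le(\sigma^{-1}+C\sigma^{-2})\max_{j\le k}|g_j-g'_j|.
$$

**Cascades** Fix $\bar\kappa>\kappa_1$. A *unit* is a pair of positive numbers $(\gamma_i,\sigma_i)$. A *layer* is a finite nonempty set of units whose *gain* $\sum_i\gamma_i/\sigma_i$ is less than $\bar\kappa$.

A *cascade* consists of $n\ge0$ layers, an initial value $\bar{\mathbf r}\in\mathbb R^n$, and a vector $\mathbf c_i\in\mathbb R^n$ for each unit. If unit $i$ belongs to layer $\ell(i)$, we require $c_i^{\ell(i)}=1$ and $c_i^j=0$ for $j>\ell(i)$. A *$\tau$-orbit* is a sequence with $\|\mathbf r_0-\bar{\mathbf r}\|_\infty\le\tau$ and

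$$
\Big|r^j_{k+1}-r^j_k+\sum_{\ell(i)=j}\gamma_iU_{\sigma_i}[\mathbf c_i\cdot\mathbf r]_k\Big|\le\tau\qquad\text{for all }j,k. \tag{6}
$$

A finite sequence satisfying such inequalities can be continued with zero error. Bounds on infinite orbits therefore apply to finite pieces, and we use this in inductions.

A sequence $f\in\ell^\infty$ is *realizable* if, for every $\delta>0$, there are a cascade, an output vector $\mathbf o$ and $\tau>0$ such that all $\tau$-orbits are uniformly bounded and satisfy $\sup_k|\mathbf o\cdot\mathbf r_k-f_k|\le\delta$. Cascades can be placed side by side, so the realizable sequences form a closed linear subspace $\mathcal S\subset\ell^\infty$.

**Lemma 1** (Adding a Layer)**.** *Let $x\in\ell^\infty$. Suppose that for every $\delta>0$ there are a layer, inputs $f,f_i\in\mathcal S$ and $\tau>0$ such that every sequence $y$ with $|y_0-x_0|\le\tau$ and*

$$
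\Big|y_{k+1}-y_k+\sum_i\gamma_iU_{\sigma_i}[y+f_i]_k-(f_{k+1}-f_k)\Big|\le\tau\qquad\text{for all }k \tag{7}
$$

*satisfies $\|y-x\|_\infty\le\delta$. Then $x\in\mathcal S$.*

*Proof.* Take one cascade whose outputs $\mathbf o,\mathbf o_i$ realize $f,f_i$ within $\delta'$ on all $\tau'$-orbits. Append the given layer, with a new residual $r^{n+1}$ of initial value $x_0-f_0$. Put $y=r^{n+1}+\mathbf o\cdot\mathbf r$, and give unit $i$ the input $y+\mathbf o_i\cdot\mathbf r$.

On a $\tau'$-orbit, $|y_0-x_0|\le\tau'+\delta'$. If $|y_j-x_j|\le\delta$ for $j\le k$, then (U2) bounds the left side of Eq. (7) at step $k$ by $\tau'+C\delta'$. Here $C$ does not depend on $\delta'\le1$. Choose $\delta'$ and then $\tau'$ so that both bounds are at most $\tau$. Induction gives $\|y-x\|_\infty\le\delta$. The sequence $y$ is an output of the enlarged cascade, and $r^{n+1}$ is bounded. ∎

### A.2 Proof of Theorem 1

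We show in turn that $\mathcal S$ contains:

1. every sequence tending to zero;
2. the sequence $(-1)^k$;
3. a sequence $(-1)^k\cos(2\pi k/Q+\varphi)$ with $Q$ even;
4. the constant sequence $1$.

We then turn the last cascade into a least-squares problem.

#### A.2.1 Decaying signals

**Lemma 2.** *Every sequence tending to zero belongs to $\mathcal S$.*

*Proof.* For $\lambda\in(0,2\psi)$, let $P(\lambda)$ solve $P_0=1$ and $P_{k+1}=P_k-\lambda\hat m_{k+1}$, where $\hat m$ is computed from the input $P$. This is a linear recursion in $(P_k,m_k)$. Its matrices converge to one with characteristic polynomial

$$
z^2-(1+\beta-(1-\beta)\lambda)z+\beta,
$$

whose roots lie in the open unit disc. Products of consecutive matrices therefore decay geometrically, locally uniformly in $\lambda$. Hence $\lambda\mapsto P(\lambda)$ is continuous into $\ell^\infty$, and errors of size $\tau$ change the solution by $\mathcal O(\tau)$.

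The unit $(\lambda\sigma_1,\sigma_1)$ has gain $\lambda$. On inputs bounded by $C$, its weighted update differs from $\lambda\hat m$ by at most $\lambda C^2/\sigma_1$. Taking $\sigma_1$ large, induction and Lemma 1 give $P(\lambda)\in\mathcal S$.

It remains to recover the coordinate sequences $\mathbf e_j$. If $\beta=0$, then $P(\lambda)=\sum_j(1-\lambda)^j\mathbf e_j$, and differentiation at $\lambda=1$ gives $\mathbf e_j\in\mathcal S$.

If $\beta>0$, put $h_k=1-\beta^k$ and $\tilde P_k=\beta^{-k/2}P_k$. Eliminating $m$ gives

$$
(1-\beta)\lambda\tilde P_k=(h_{k+1}+\beta h_k)\tilde P_k-\sqrt\beta\,h_{k+1}\tilde P_{k+1}-\sqrt\beta\,h_k\tilde P_{k-1},
$$

with $h_0=0$. Write this as $\lambda\tilde P=J\tilde P$, where $J$ is a bounded symmetric tridiagonal operator on $\ell^2$. The Gershgorin endpoints of row $k$ of $(1-\beta)J$ satisfy

$$
\begin{aligned}
(1-\sqrt\beta)(h_{k+1}-\sqrt\beta h_k)&\ge(1-\sqrt\beta)^2(1-\beta),\\
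(1+\sqrt\beta)(h_{k+1}+\sqrt\beta h_k)&\le(1+\sqrt\beta)^2<2(1+\beta).
\end{aligned}
$$

So the spectral measure $\mu$ of $J$ at $\mathbf e_0$ has compact support in $(0,2\psi)$. The recurrence gives $\tilde P_k(J)\mathbf e_0=\mathbf e_k$, so the polynomials $\tilde P_k$ are orthonormal for $\mu$. Thus

$$
\beta^{j/2}\mathbf e_j=\int P(\lambda)\tilde P_j(\lambda)\,d\mu(\lambda)\in\mathcal S.\qquad∎
$$

The *stationary recursion* of a layer is Eq. (7) with $\tau=0$, without bias correction, and with arbitrary initial moments. Its state consists of $y$ and all the moments. For periodic inputs, we call a periodic solution *attracting* if its second moments are positive and the Jacobian of the period map has all eigenvalues in the open unit disc.

**Lemma 3.** *If the inputs are periodic and belong to $\mathcal S$, then the $y$-component $x$ of an attracting periodic solution belongs to $\mathcal S$.*

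*Proof.* Let $z^*_k$ be the periodic state. Feed $x+f_i$ to the units, starting from zero moments. The moments approach those of $z^*$ geometrically, and the bias corrections tend to one geometrically. So for $y=x$, the expression $e_k$ inside the absolute value in Eq. (7) decays geometrically. Replace $f_k$ by $f_k-\sum_{j\ge k}e_j$, which defines an element of $\mathcal S$ by Lemma 2. Now $x$ solves Eq. (7) with zero error.

Fix $\delta$. In a suitable norm, the stationary period map is a strict contraction near $z_0^*$. Hence there are $\varrho,\tau_1>0$ such that one period, with errors at most $\tau_1$ per step, maps the $\varrho$-ball about $z_0^*$ into itself and stays within $\delta$ of $z^*$.

Choose a large multiple $K$ of the period. The state of the exact solution at time $K$ is then within $\varrho/2$ of $z^*_0$. After time $K$, and within distance $\delta$ of $z^*$, the bias corrections and $e_k$ alter a step by at most $\tau_1/2$.

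By continuity on $[0,K]$, for small $\tau$ every $y$ as in Lemma 1 stays within $\delta$ of $x$ up to time $K$, and its state at time $K$ lies in the $\varrho$-ball. It then stays within $\delta$ forever, and Lemma 1 applies. ∎

#### A.2.2 The alternating signal

Define filters by

$$
(Mx)_k=-\beta(Mx)_{k-1}+(1+\beta)x_k,\qquad (Vx)_k=\alpha(Vx)_{k-1}+(1-\alpha)x_k .
$$

Their transfer functions are $M(z)=(1+\beta)z/(z+\beta)$ and $V(z)=(1-\alpha)z/(z-\alpha)$, and both equal one at $z=1$. Substitute $y_k=(-1)^kx_k$, give unit $i$ the input $a_i(-1)^k$, and let $f_k=\frac F2(-1)^k$. The stationary recursion becomes

$$
x_{k+1}+x_k=F+\sum_i\frac{\gamma_i}\psi\,\frac{(M(x+a_i))_k}{D_{\sigma_i}\big((V(x+a_i)^2)_k\big)}. \tag{8}
$$

Given $0<q<p$ and $a>0$, define the *$(p,q,a)$-unit* by

$$
\frac{2a^2D'_{\sigma_i}(a^2)}{D_{\sigma_i}(a^2)}=\frac qp,\qquad \gamma_i=\psi pD_{\sigma_i}(a^2).
$$

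The left side of the first equation is $a^2/(a^2+\sigma_i^2)$ in the inside variant and $a/(a+\sigma_i)$ in the outside variant. So $\sigma_i$ is proportional to $a$, and

$$
\gamma_i/\sigma_i=\psi p\,(1-q/p)^{-\nu}. \tag{9}
$$

With $a_i=a$, this unit contributes to Eq. (8) the term

$$
\frac{pD_{\sigma_i}(a^2)\,(a+Mx)}{D_{\sigma_i}(a^2+2aVx+Vx^2)}=pa+pMx-qVx+\text{remainder}. \tag{10}
$$

The remainder is of second order in $x$. By homogeneity it is also $\mathcal O(1/a)$ in $C^1$, as a function of $(Mx,Vx,Vx^2)$ on bounded sets.

The three-dimensional linear recursion $x_{k+1}+x_k=p(Mx)_k-q(Vx)_k$ has characteristic polynomial

$$
\chi_{p,q}(z)=(z+1)(z+\beta)(z-\alpha)-p(1+\beta)z(z-\alpha)+q(1-\alpha)z(z+\beta). \tag{11}
$$

**Lemma 4.** *The sequence $(-1)^k$ belongs to $\mathcal S$.*

*Proof.* Use a single $(2,q,1)$-unit with no inputs. Then $x\equiv1$ solves Eq. (8). By Eq. (10) applied to $x-1$, the linearization has characteristic polynomial

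$$
\chi_{2,q}(z)=(z-1)(z-\alpha)(z-\beta)+q(1-\alpha)z(z+\beta).
$$

For small $q>0$, the root near $1$ is $1-\psi q+\mathcal O(q^2)$, so the solution is attracting. The gain tends to $2\psi<\bar\kappa$ as $q\to0$. Apply Lemma 3. ∎

#### A.2.3 A phase-locked oscillation

**Lemma 5.** *For every sufficiently large even $Q$, there is $\varphi$ such that $(-1)^k\cos(\omega k+\varphi)$ belongs to $\mathcal S$, where $\omega=2\pi/Q$.*

*Proof.* **Step 1: a resonator.** Put $\zeta=e^{i\omega}$ and

$$
q_\omega=\frac{(1-\beta)(1-2\alpha\cos\omega+\alpha^2)}{(1-\alpha)(\alpha+\beta)},\qquad p_\omega=2+q_\omega-\frac{2(1-\alpha\beta)(1-\cos\omega)}{(1+\beta)(1-\alpha)}.
$$

Then $\chi_{p_\omega,q_\omega}(z)=(z-\alpha\beta)(z-\zeta)(z-\bar\zeta)$, because these monic cubics agree at $0$, $\alpha$ and $1$. As $\omega\to0$, we have $q_\omega\to q_0=(1-\alpha)(1-\beta)/(\alpha+\beta)$ and $p_\omega\to2+q_0$. The gain in Eq. (9) therefore tends to $\kappa_1$.

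Take a $(p,q,a)$-unit with $a_1=a$, where $p=p_\omega+t\lambda_1$ and $q=q_\omega+t\lambda_2$. Add the unit $(\psi t,1)$ with $a_2=0$, and set $F=-pa$. The inputs belong to $\mathcal S$ by Lemma 4. For small $\omega$, any fixed real $\lambda_1,\lambda_2$, and small $t>0$, the gain is below $\bar\kappa$ for all $a$.

As state variables use $x$, one copy of $Mx$ for each unit, $Vx^2=v^{(2)}$, and $Vx=(v^{(1)}-a^2-v^{(2)})/(2a)$, where $v^{(i)}$ is the second moment of unit $i$. By Eq. (10), as $a\to\infty$ the recursion converges locally in $C^1$, where $Vx^2>0$, to

$$
x_{k+1}+x_k=p_\omega Mx-q_\omega Vx+t\Big[\lambda_1Mx-\lambda_2Vx+\mathcal N[x]\Big],\qquad \mathcal N[x]=\frac{Mx}{D_1(Vx^2)}. \tag{12}
$$

Only $\mathcal N$ uses the second copy of $Mx$.

It suffices to find, for small $t>0$, attracting $Q$-periodic solutions of Eq. (12) that tend to $\operatorname{Re}(Z_*\zeta^k)$ with $Z_*\ne0$. They persist for large $a$, so Lemma 3 and the closedness of $\mathcal S$ then finish the proof.

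**Step 2: averaging.** At $t=0$ there is one periodic solution $x_k=\operatorname{Re}(Z\zeta^k)$ for each $Z\in\mathbb C$. Use the spectral coordinate $Z$ of the linear recursion, and let $Y\in\mathbb R^3$ be the deviation of the other coordinates from this solution. Near any point $(Z,0)$ with $Z\neq0$, the period map is smooth and has the form

$$
(Z,Y)\mapsto\big(Z+t\mathcal F(Z,Y,t),\ \mathcal B(Z,Y,t)\big).
$$

Here $\mathcal B(Z,0,0)=0$, and $\partial_Y\mathcal B(Z,0,0)$ has eigenvalues $(\alpha\beta)^Q$, $\beta^Q$ and $\alpha^Q$.

The linear recursion has transfer function $(z+\beta)(z-\alpha)/\chi_{p_\omega,q_\omega}(z)$. Its residue at $\zeta$ shows that a unit forcing at step $k$ changes $Z$ by $\zeta^{-k}/(ic\sin\omega)$, where

$$
c=\frac{\zeta(\zeta-\alpha\beta)}{(\zeta+\beta)(\zeta-\alpha)}.
$$

Summing over a period gives $\mathcal F(Z,0,0)=\frac Q{2\sin\omega}Z(\lambda+G(Z))$, with

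$$
\lambda=\frac{\lambda_1M(\zeta)-\lambda_2V(\zeta)}{ic},\qquad G(Z)=\frac2{icZQ}\sum_{k=0}^{Q-1}\mathcal N[x]_k\,\zeta^{-k}.
$$

The ratio $M(\zeta)/V(\zeta)$ is a positive multiple of $(\zeta-\alpha)/(\zeta+\beta)$, which is not real. So $\lambda$ can be any complex number.

Write $Z=e^{s+i\varphi}$, and let $\mathcal J$ be the Jacobian of $(\operatorname{Re}G,\operatorname{Im}G)$ with respect to $(s,\varphi)$. Steps 3 and 4 will give a point $Z_*$ with

$$
\operatorname{tr}\mathcal J<0<\det\mathcal J. \tag{13}
$$

Set $\lambda=-G(Z_*)$. At $(Z_*,0,0)$, the map $\mathcal F$ then vanishes and $\partial_Z\mathcal F$ is similar to a positive multiple of $\mathcal J$. The implicit function theorem solves $\mathcal F=0$, $\mathcal B=Y$ for small $t$.

At this fixed point $\partial_Z\mathcal B=\mathcal O(t)$. Three eigenvalues of the period map are therefore close to those of $\partial_Y\mathcal B$. The other two are $1+t\Lambda+o(t)$, where $\Lambda$ runs over the eigenvalues of $\partial_Z\mathcal F$. By Eq. (13), all five lie in the open unit disc for small $t>0$.

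**Step 3: the trace.** Constants in this step are independent of small $\omega$. Write $M(\zeta)=|M(\zeta)|e^{i\mu_1}$ and $V(\zeta^2)=A_\omega e^{2i\mu_2}$, with $\mu_1,\mu_2=\mathcal O(\omega)$. Put $\mu=\mu_1-\mu_2$ and $e_\omega=\sqrt{(1-A_\omega)/2}$. Since $A_\omega^{-2}=1+4\alpha\sin^2\omega/(1-\alpha)^2$, we have $e_\omega\asymp\omega$. Define

$$
S(\vartheta)=\sqrt{A_\omega\cos^2\vartheta+e_\omega^2},\qquad h(r)=\frac1{D_1(r^2)},\qquad\Psi_s(\vartheta)=\cos(\vartheta+\mu)\,h(e^sS(\vartheta)).
$$

With $\vartheta_k=\omega k+\varphi+\mu_2$, we have $(Vx^2)_k=e^{2s}S(\vartheta_k)^2$ and $\mathcal N[x]_k=e^s|M(\zeta)|\Psi_s(\vartheta_k)$. In terms of Fourier coefficients,

$$
G=-\frac{iK}Q\sum_{k=0}^{Q-1}\Psi_s(\vartheta_k)e^{-i\vartheta_k}=-iK\sum_{j\in\mathbb Z}\widehat\Psi_s(1+jQ)\,e^{ijQ(\varphi+\mu_2)}. \tag{14}
$$

Here $K=2|M(\zeta)|e^{i\mu_2}/c$ equals a positive constant plus $\mathcal O(\omega)$.

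Let $G_0(s)$ be the term $j=0$, and let $\langle\cdot\rangle$ denote the average over $\vartheta$. Since $S$ is even,

$$
\operatorname{Re}G_0=\operatorname{Im}K\,\cos\mu\,\langle h(e^sS)\cos^2\vartheta\rangle+\operatorname{Re}K\,\sin\mu\,\langle h(e^sS)\sin^2\vartheta\rangle .
$$

Both coefficients are $\mathcal O(\omega)$. As $s\to+\infty$, both averages tend to $0$ uniformly in $\omega$. As $s\to-\infty$, they tend uniformly to $\frac12$, and the limit of $\operatorname{Re}G_0$ is

$$
\operatorname{Im}\frac{M(\zeta)}c=\frac{\alpha(1-\beta^2)\sin\omega}{|\zeta-\alpha\beta|^2}\asymp\omega .
$$

So $\operatorname{Re}G_0$ drops by a positive multiple of $\omega$ across a fixed compact interval. Its second derivative is $\mathcal O(\omega)$ on compact intervals. By the mean value theorem, there is an interval $I$ of fixed length, inside a fixed compact set, on which $\partial_s\operatorname{Re}G_0\le-c_1\omega$ with $c_1>0$.

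We next bound the terms $j\ne0$ for $s\in I$. Both $\Psi_s$ and $\partial_s\Psi_s$ have the form $\cos(\vartheta+\mu)H(S(\vartheta))$, where $H$ is uniformly bounded in $C^3[0,1]$. We have $|S^{(j)}|\le CS^{1-j}$ for $j\le3$. Also $|\cos(\vartheta+\mu)|\le CS$, because $|\mu|\le Ce_\omega$. The third $\vartheta$-derivatives are therefore at most $C/S$, whose integral is $\mathcal O(\log(1/\omega))$.

Hence the $n$-th Fourier coefficients of $\Psi_s$ and $\partial_s\Psi_s$ are $\mathcal O(|n|^{-3}\log(1/\omega))$. By Eq. (14), $G-G_0$ and its first derivatives are $\mathcal O(\omega^2\log(1/\omega))=o(\omega)$. For small $\omega$ we conclude that

$$
\partial_s\operatorname{Re}G<0\quad\text{and}\quad\operatorname{tr}\mathcal J<0\qquad\text{for all }s\in I\text{ and all }\varphi.
$$

**Step 4: the determinant.** Fix such an $\omega$. Consider levels close to the value of $\operatorname{Re}G_0$ at the midpoint of $I$. By Step 3, the corresponding level sets of $\operatorname{Re}G$ with $s\in I$ are periodic graphs $s=s(\varphi)$, and they fill an open set. Along each graph,

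$$
\frac d{d\varphi}\operatorname{Im}G=\frac{\det\mathcal J}{\partial_s\operatorname{Re}G}.
$$

The left side has integral zero. So either Eq. (13) holds somewhere, or $\det\mathcal J$ vanishes on an open set.

Suppose the latter. Since $G$ is real analytic in $(s,\varphi)$, the determinant vanishes everywhere. As $s\to\infty$, we have $e^s\partial_sG\to-\Gamma$ and $e^s\partial_\varphi G\to\Gamma'$, where

$$
\Gamma(\varphi)=-\frac{iK}Q\sum_k\frac{\cos(\vartheta_k+\mu)}{S(\vartheta_k)}e^{-i\vartheta_k}.
$$

Thus $\operatorname{Im}(\bar\Gamma\Gamma')\equiv0$. Being analytic, $\Gamma$ takes values in a real line through the origin. So for some real $\mu'$ and all real $\vartheta$,

$$
\sum_{k=0}^{Q-1}\frac{\cos(\vartheta+\omega k+\mu)\cos(\vartheta+\omega k+\mu')}{S(\vartheta+\omega k)}=0 .
$$

Continue this identity along $\vartheta=\pi/2+iy$ for $0\le y<y_*$, where $\sqrt{A_\omega}\sinh y_*=e_\omega$. On the closed segment, $S(\vartheta+\omega k)^2=A_\omega\sin^2(\omega k+iy)+e_\omega^2$ vanishes only for $y=y_*$ and $k\in\{0,Q/2\}$. These two terms are equal. They blow up as $y\to y_*$, since the cosine has no nonreal zeros. All other terms stay bounded, which is a contradiction. ∎

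#### A.2.4 The constant signal

**Lemma 6.** *The constant sequence $1$ belongs to $\mathcal S$.*

*Proof.* Take $x_k=\cos(\omega k+\varphi)$ from Lemma 5, with $Q>4$. For every real $a$, the nonconstant sequence $f^a_k=(-1)^k(a+x_k)$ is $Q$-periodic and belongs to $\mathcal S$. For $y\in\mathbb R$, let $\Phi(y)$ be the period average of $m/D_{\sigma_1}(v)$, computed with the periodic moments of the input $y+f^a$. Then

$$
\Phi(0)=\frac1{\psi Q}\sum_{k=0}^{Q-1}\frac{(-1)^k\,(a+(Mx)_k)}{D_{\sigma_1}\big(a^2+2a(Vx)_k+(Vx^2)_k\big)}. \tag{15}
$$

We first choose $a$ and $\sigma_1$ so that $\Phi(0)\ne0$. With $\vartheta_k=\omega k+\varphi+\arg V(\zeta)$,

$$
(Vx)_k=|V(\zeta)|\cos\vartheta_k,\qquad(Vx^2)_k=\tfrac12+\tfrac12A_\omega\cos(2\vartheta_k+\phi),\qquad\phi=\arg\frac{V(\zeta^2)}{V(\zeta)^2}.
$$

The number $\sin\phi$ is a positive multiple of

$$
\operatorname{Im}\big[(\zeta-\alpha)^2(\bar\zeta^2-\alpha)\big]=2\alpha(1+\alpha)\sin\omega\,(1-\cos\omega)>0 .
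$$

Choose $k_0$ with $\sin2\vartheta_{k_0}\ne0$. Any other index with the same value of $Vx$ has $\vartheta_k\equiv-\vartheta_{k_0}$ modulo $2\pi$, and hence a different value of $Vx^2$.

So for all but finitely many $a$, term $k_0$ of Eq. (15) has a nonzero numerator, and its argument of $D_{\sigma_1}$ occurs in no other term. The functions $\sigma_1\mapsto1/D_{\sigma_1}(v)$ for distinct $v>0$ have distinct complex singularities, so they are linearly independent. Therefore $\Phi(0)\ne0$ for some $\sigma_1>0$.

Since $f^a$ is nonconstant and $\alpha>0$, the periodic second moments are positive for every $y$. Thus $\Phi$ is real analytic, and $\Phi(y)\to\pm1$ as $y\to\pm\infty$. It has an isolated zero $y_*$ at which it changes from negative to positive, and $y_*\ne0$.

We apply Lemma 1 to the constant sequence $y_*$. Fix $\delta$ so small that $\Phi$ has no other zero within distance $\delta$ of $y_*$. Use the single unit $(\gamma,\sigma_1)$ with input $f^a$, together with $f=0$, $\tau=\gamma^2$ and small $\gamma$.

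While $|y-y_*|\le\delta$, each step has size at most $C\gamma$ by (U2). The moments forget geometrically, so during steps $k,\dots,k+Q$ they are within $\mathcal O(\gamma+\max(\alpha,\beta)^k)$ of the periodic moments of $y_k+f^a$. Reaching $|y_k-y_*|\ge\delta/2$ takes at least a constant times $1/\gamma$ steps. At such a time, therefore,

$$
y_{k+Q}-y_k=-\gamma Q\big(\Phi(y_k)+o(1)\big),
$$

uniformly as $\gamma\to0$. This increment points toward $y_*$. Induction over blocks of $Q$ steps gives $|y_k-y_*|\le\delta/2+2CQ\gamma<\delta$ for all $k$. Hence the constant $y_*$ belongs to $\mathcal S$, and so does $1$. ∎

#### A.2.5 From cascades to least squares

By Lemma 6, some cascade with output $\mathbf o$ has uniformly bounded $\tau_0$-orbits that satisfy $|\mathbf o\cdot\mathbf r_k-1|\le\delta$. For large $T$, put $d_j=T^{n+1-j}$ and $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$. For each unit $i$, give $\mathbf X$

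$$
N_i=\Big\lceil\frac{\gamma_i\sigma_id_{\ell(i)}^2}{\eta\sigma}\Big\rceil\quad\text{columns equal to}\quad\frac\sigma{\sigma_i}\mathbf D^{-1}\mathbf c_i .
$$

Set $\mathbf b=\mathbf D^{-1}\mathbf o$ and $\bar{\mathbf R}=\mathbf D\bar{\mathbf r}$. As $T\to\infty$, we have $\mathbf b\to0$. The triangular form of the $\mathbf c_i$ also gives

$$
\frac\eta\sigma\mathbf X\mathbf X^\top\to\sum_i\frac{\gamma_i}{\sigma_i}\mathbf e_{\ell(i)}\mathbf e_{\ell(i)}^\top,\qquad \frac{\eta\sigma N_i}{\sigma_i}\mathbf D^{-2}\mathbf c_i\to\gamma_i\mathbf e_{\ell(i)}. \tag{16}
$$

The first limit is the diagonal matrix of the gains. So for large $T$, the matrix $\mathbf X$ has full row rank, $\kappa(\mathbf X)<\bar\kappa$, and $\|\mathbf b\|\le\delta$.

Let $\mathbf R$ satisfy the hypotheses of the theorem, and put $\mathbf r=\mathbf D^{-1}\mathbf R$. Then $\mathbf b\cdot\mathbf R=\mathbf o\cdot\mathbf r$. Each entry of $\mathbf X^\top\mathbf R$ belonging to unit $i$ equals $(\sigma/\sigma_i)\,\mathbf c_i\cdot\mathbf r$.

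Suppose that $k<K$ and that $\mathbf r_0,\dots,\mathbf r_k$ is a piece of a $\tau_0$-orbit. It is then bounded independently of $T$ and $k$. By (U1) and (U2),

$$
\mathbf r_{k+1}-\mathbf r_k=-\sum_i\frac{\eta\sigma N_i}{\sigma_i}\mathbf D^{-2}\mathbf c_i\,U_{\sigma_i}[\mathbf c_i\cdot\mathbf r]_k+s_k\mathbf D^{-2}\mathbf o+\mathcal O_T(\tau).
$$

Choose $T$ large and then $\tau$ small. By Eq. (16), this step satisfies Eq. (6) with tolerance $\tau_0$, and so does the initial condition. Induction shows that $\mathbf r_0,\dots,\mathbf r_K$ is a piece of a $\tau_0$-orbit. This proves Theorem 1. ∎

### A.3 Proofs of Theorem 2, Corollary 2.1 and Theorem 3

*Proof of Theorem 2.* The function $a\mapsto a/D_\sigma(a^2)$ has range $(-1,1)$. Choose $\mathbf a\in\mathbb R^{d_0}$ with

$$
\big|a^i/D_\sigma((a^i)^2)+u^i\big|\le\delta/2\qquad\text{for all }i.
$$

Apply Theorem 1 with a curvature bound in $(\kappa_1,\bar\kappa)$, a small accuracy $\delta'$, and $B=\eta\|\mathbf a\|(2\|\mathbf a\|+1)/\sigma$. Write $\boldsymbol\theta=(\mathbf w,\boldsymbol\xi)$ and put $\bar{\mathbf A}=[\mathbf b\mathbf a^\top,\ \mathbf X]$. Since $\bar{\mathbf A}\bar{\mathbf A}^\top=\mathbf X\mathbf X^\top+\|\mathbf a\|^2\mathbf b\mathbf b^\top$, this matrix has full row rank, and $\kappa(\bar{\mathbf A})<\bar\kappa$ for small $\delta'$. Both conditions are open. Choose $\boldsymbol\xi_0$ with $\mathbf X\boldsymbol\xi_0=\bar{\mathbf R}$.

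Consider any triple within $\tau'$ of $(\bar{\mathbf A},0,(0,\boldsymbol\xi_0))$, with gradient errors at most $\tau'$. Let $\mathbf R_k=\mathbf A\boldsymbol\theta_k-\mathbf y$, so that $\mathbf R_0=\bar{\mathbf R}+\mathcal O(\tau')$.

Suppose that the conclusions of Theorem 1 hold up to time $k$. For $j\le k$, the two gradient blocks are $(\mathbf b\cdot\mathbf R_j)\mathbf a+\mathcal O(\tau')$ and $\mathbf G_j=\mathbf X^\top\mathbf R_j+\mathcal O(\tau')$. All updates are therefore bounded, and $s_k=\mathbf a\cdot(\mathbf w_{k+1}-\mathbf w_k)$ satisfies $|s_k|\le B$ for small $\tau'$. Also

$$
\mathbf R_{k+1}-\mathbf R_k=-\eta\mathbf XU_\sigma[\mathbf G]_k+s_k\mathbf b+\mathcal O(\tau'),
$$

with constants independent of $k$. For small $\tau'$ this is Eq. (3), so the conclusions hold for all times by induction.

The loss is thus bounded, and the gradient of the $\mathbf w$-block always lies within $\delta'\|\mathbf a\|+\mathcal O(\tau')$ of $\mathbf a$. Taking $\delta'$ and then $\tau'$ small, (U1) and (U2) give Eq. (4). ∎

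*Proof of Corollary 2.1.* By (U1), the iterates are $h$ times those of Theorem 2. Their first coordinate has therefore advanced by at least $(1-\delta)t_k$. Along the flow,

$$
\|\dot{\boldsymbol\theta}\|^2\le\frac Ch\nabla\tilde L\cdot\mathbf P\nabla\tilde L=-\frac Ch\frac{d\tilde L}{dt}.
$$

So $\int_0^t\|\dot{\boldsymbol\theta}\|^2\le C^2h$, and Cauchy–Schwarz gives $\|\boldsymbol\theta(t)-\boldsymbol\theta(0)\|\le C\sqrt{ht}$. ∎

*Proof of Theorem 3.* Apply Theorem 1 with $B=3\eta B_0^2/\sigma$, and choose $\boldsymbol\xi_0$ with $\mathbf X\boldsymbol\xi_0=\bar{\mathbf R}$. Put $\mathbf R_k=\mathbf X\boldsymbol\xi_k+\Omega(\mathbf w_k)\mathbf b$. The identity in Eq. (5) holds with $\lambda_k=\mathbf b\cdot\mathbf R_k$.

If $|\lambda_j-1|\le\delta$ for $j\le k$, the gradients of the $\mathbf w$-block have norm at most $3B_0$. Hence $\|\mathbf w_{k+1}-\mathbf w_k\|\le3\eta B_0/\sigma$, and $s_k=\Omega(\mathbf w_{k+1})-\Omega(\mathbf w_k)$ satisfies $|s_k|\le B$. Eq. (3) then holds with zero error, and induction finishes the proof. ∎

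### A.4 Proof of Proposition 4

The energy below adapts the quadratic invariant of the Störmer–Verlet method (Hairer et al., 2006). Fong & Yang (2026) use the same shifted momentum in rank one.

Let $\mathbf H=\mathbf A^\top\mathbf A$, $L_k=L(\boldsymbol\theta_k)-\min L$ and $\Delta_k=\boldsymbol\theta_{k+1}-\boldsymbol\theta_k$. Define

$$
\mathbf S_k=(1-\beta^k)\operatorname{diag}D_\sigma(\hat{\mathbf v}_k),\qquad\mathbf W_k=\mathbf S_k-\frac{\eta\mathbf H}{2\psi},\qquad\mathbf n_k=\mathbf m_k+\frac{\mathbf g_k}\psi .
$$

Then $\mathbf m_{k+1}=\beta\mathbf n_k+\mathbf g_k/\psi=-\mathbf S_{k+1}\Delta_k/\eta$. It follows that

$$
\mathbf n_{k+1}-\beta\mathbf n_k=\frac{\mathbf g_k+\mathbf g_{k+1}}\psi,\qquad\mathbf n_{k+1}+\beta\mathbf n_k=-\frac2\eta\mathbf W_{k+1}\Delta_k. \tag{17}
$$

Let $\mathbf W^\circ_k=\operatorname{diag}D_\sigma(\mathbf v_k)-\eta\mathbf H/(2\psi)$. It satisfies

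$$
\mathbf W^\circ_k\succeq(1-\kappa(\mathbf A)/\kappa_0)\operatorname{diag}D_\sigma(\mathbf v_k).
$$

So the bias corrections are a vanishing relative perturbation: $(1-o(1))\mathbf W^\circ_k\preceq\mathbf W_k\preceq(1+o(1))\mathbf W^\circ_k$.

Concavity gives $D_\sigma(\alpha v)-\sigma\ge\alpha(D_\sigma(v)-\sigma)$. Together with $\mathbf v_{k+1}\ge\alpha\mathbf v_k$ and $\sigma\mathbf I\succ\eta\mathbf H/(2\psi)$, this yields $\mathbf W^\circ_{k+1}\succeq\alpha\mathbf W^\circ_k$. For any $\alpha'\in(\beta^2,\alpha)$, we thus have $\mathbf W_{k+1}\succeq\alpha'\mathbf W_k\succ0$ for large $k$.

Put $K_k=\mathbf n_k\cdot\mathbf W_k^{-1}\mathbf n_k$ and $E_k=K_k+4L_k/(\eta\psi)$. Pair the two identities in Eq. (17) through $\mathbf W_{k+1}^{-1}$, and use $(\mathbf g_k+\mathbf g_{k+1})\cdot\Delta_k=2(L_{k+1}-L_k)$. For large $k$,

$$
E_{k+1}=\beta^2\,\mathbf n_k\cdot\mathbf W_{k+1}^{-1}\mathbf n_k+\frac{4L_k}{\eta\psi}\le E_k-\Big(1-\frac{\beta^2}{\alpha'}\Big)K_k .
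$$

Hence the loss and gradients are bounded, and so are $\mathbf S_k$, $\mathbf W_k$ and $\mathbf W_k^{-1}$. Eq. (17) and $\mathbf g_k=\psi(\mathbf m_{k+1}-\beta\mathbf n_k)$ now give

$$
\|\Delta_k\|^2+\|\mathbf g_k\|^2\le C(K_k+K_{k+1}).
$$

For least squares $L_k\le C\|\mathbf g_k\|^2$, so $E_k\le C'(E_k-E_{k+2})$. Thus $E_k$ and $\|\Delta_k\|$ decay geometrically, and $\boldsymbol\theta_k$ converges to a minimizer. ∎
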